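# How Generic Is Narrowest-Over-Threshold? Critical Thresholds for Mean–Variance and Binary Change-points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Narrowest-Over-Threshold (NOT) method of Baranowski, Chen and Fryzlewicz turns a likelihood ratio into a multiple change-point detector. For Gaussian changes in mean or slope, it is consistent with a threshold and a signal strength of order $\log T$ on the log-likelihood scale, where $T$ is the sample size. We show that this guarantee does not carry over to two basic models with independent observations, and we determine what replaces it. Let the minimal spacing be $T^{\beta+o(1)}$ and at least $\log^5T$.

Consider Gaussian data with changes in both mean and variance, where the means, variances and inverse variances are polynomially bounded. With the smallest number of random intervals allowed by the original theory, order $\log T$ suffices if $\beta>1/3$. If $0<\beta<1/3$, NOT can fail at a polynomially large signal strength. When all intervals are searched and $\beta<1$, the critical threshold is asymptotically
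$$\frac{8}{27}(1-\beta)^3\,\frac{\log^3T}{\log\log T}.$$
For binary data, with all intervals and $0<\beta<1$, it has exact order $\log^2T/\log\log T$. In these last two cases, the signal strength that NOT needs has the same order as the critical threshold. Our lower bounds on the signal strength hold for all thresholds simultaneously, so no information criterion can avoid them. A known modification, which discards overlapping intervals, attains order $\log T$ in all these settings.

**Keywords:** Double detection, generalised likelihood ratio, lower bounds, segmentation, solution path.

## 1 Introduction

We study the segmentation of independent observations
$$Y_t\sim P_{\theta_j},\qquad \tau_{j-1}<t\le\tau_j,\qquad j=1,\dots,q+1, \tag{1.1}$$
where $0=\tau_0<\tau_1<\dots<\tau_{q+1}=T$ and $\theta_j\neq\theta_{j+1}$. The family $(P_\theta)$ is known. The parameters, the change-points and their number are unknown.

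Many fast methods find one change-point, split the data there, and recurse. Examples are Binary Segmentation (Vostrikova, 1981) and Wild Binary Segmentation (Fryzlewicz, 2014). The NOT method of Baranowski, Chen and Fryzlewicz (2019), henceforth BCF, takes each split from the shortest interval on which the likelihood ratio exceeds a threshold. A related rule appears in Fang, Li and Siegmund (2020).

BCF prove consistency for Gaussian jumps and kinks with known variance. On the log-likelihood scale, they need a threshold and a signal strength of order $\log T$. This order is unavoidable for jumps with short spacings (Chan and Walther, 2013; see also Verzelen et al., 2023). Kovács et al. (2023) obtain the same guarantee for jumps with deterministic intervals.

The main attraction of NOT is that it can be run with any likelihood. BCF suggest that their proof strategy extends to other scenarios, and they apply the mean–variance version to house prices and oil prices. Pilliat, Carpentier and Verzelen (2023) note that generic procedures of this kind lack general guarantees, and they analyse a different algorithm. We know of no earlier result that identifies the threshold or signal strength that NOT needs in the two models considered here.

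Our purpose is to find how far the theory of BCF can be extended. The table summarises the results, for minimal spacing $\delta_T=T^{\beta+o(1)}$ and under the conditions of Section 2.1.

| Model | Intervals searched | Signal strength needed by NOT |
|---|---|---|
| Gaussian mean (BCF) | random or all | order $\log T$ suffices |
| Mean and variance, $\beta>1/3$ | random, minimal number | order $\log T$ suffices |
| Mean and variance, $0<\beta<1/3$ | random, minimal number | at least order $\delta_T$ |
| Mean and variance, $\beta<1$ | all | exact order $\log^3T/\log\log T$ |
| Binary, $0<\beta<1$ | all | exact order $\log^2T/\log\log T$ |

An informal example shows what goes wrong. Let a run of $\delta_T$ zeros be followed by fair coin flips, which happen to begin with $k$ ones and then $g$ zeros. At threshold $\zeta$, NOT examines this change through an interval of width about $\zeta$. Placing the split after the $g$ zeros costs about $k\log(\zeta/k)$ in log-likelihood and gains about $g\log2$. So a modest $g$ makes NOT attach the $k$ ones to the preceding zeros.

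The recursion then compares those ones with the *whole* run of zeros, and finds a contrast of about $k\log\delta_T$. If this exceeds $\zeta$, the change is detected twice. When $\zeta\asymp\log T$ and $\beta>0$, a bounded $k$ is enough, and the pattern has probability a negative power of $\log T$. It will therefore occur somewhere among polynomially many change-points. Raising the threshold removes the problem, but loses the weaker changes.

The possibility of double detection is familiar. BCF exclude it in Step Five of their proofs, and it also arises in the analysis of kinks by Fryzlewicz (2026). We show that it determines the performance of NOT in our two models. None of the theorems of BCF is contradicted.

Section 2 gives the framework and the mean–variance results. Section 3 treats binary data. Section 4 describes two situations in which order $\log T$ is recovered. Proofs are in the Appendix.

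## 2 The framework and the mean–variance scenario

### 2.1 Setup

All quantities in (1.1) may depend on $T$. Every segment has length at least $\delta_T$, an integer satisfying
$$\delta_T=T^{\beta+o(1)},\qquad \delta_T\ge\log^5T,$$
for a fixed $\beta\in[0,1]$. We consider two scenarios and keep the label of BCF for the first.

- **(S4) Mean and variance.** $P_\theta=\mathcal N(\mu,v)$, with $|\mu|\le T^\kappa$ and $T^{-\kappa}\le v\le T^\kappa$ for a fixed $\kappa\ge2$.
- **(Bin) Binary data.** $P_\theta$ is Bernoulli with mean $\theta\in[0,1]$.

Let $K$ denote Kullback–Leibler divergence, and put
$$J(\theta,\theta')=\min_\phi\{K(\theta,\phi)+K(\theta',\phi)\},\qquad J_j=J(\theta_j,\theta_{j+1}),\qquad E_T=\delta_T\min_jJ_j .$$
The *signal strength* $E_T$ is the noiseless log-likelihood ratio of the weakest change, computed from $\delta_T$ observations on each side. In (S4),
$$J(\theta,\theta')=\log\frac{(v+v')/2+(\mu-\mu')^2/4}{\sqrt{vv'}}. \tag{2.1}$$
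For small jumps at unit variance, $E_T$ is therefore comparable to the quantity $\delta_T\underline f_T^{\,2}$ of BCF.

We call an output $\hat\tau_1<\dots<\hat\tau_{\hat q}$ *correct* if $\hat q=q$ and $\max_j|\hat\tau_j-\tau_j|\le\delta_T/4$.

### 2.2 Log-likelihood ratios and contrast functions

An interval $(s,e]$ of integers *straddles* $b$ if $s<b<e$. The contrast at such a split is
$$\mathcal C_{s,e}^b=\log\frac{\sup_\theta\ell(Y_{s+1},\dots,Y_b;\theta)\,\sup_\theta\ell(Y_{b+1},\dots,Y_e;\theta)}{\sup_\theta\ell(Y_{s+1},\dots,Y_e;\theta)},$$
where $\ell$ is the likelihood. In (S4) this is the contrast of BCF. As in their definition, a split is *admissible* there if it leaves at least three observations on the left and two on the right. In (Bin), every split is admissible.

A *window* is an interval with an admissible split. Its contrast is the maximum of $\mathcal C^b_{s,e}$ over admissible $b$, and a maximiser is a *best split*. A window is *significant* if its contrast exceeds the threshold $\zeta$.

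### 2.3 The NOT algorithm

Starting from a family $F$ of windows, NOT repeats the following steps while a significant window remains.

1. Select a narrowest significant window.
2. Add a best split $b$ of that window to the estimated change-points.
3. Discard all windows that straddle $b$.

This is an equivalent form of the recursion in BCF. Our results hold however ties are broken. We use two families.

- **Random windows.** These are $M_T=\lceil36\,T^2\delta_T^{-2}\log(T^2/\delta_T)\rceil$ independent uniform draws, the smallest number allowed in Theorems 1 and 2 of BCF.
- **All windows.** This family is also covered by those theorems, since $2T^2\log T$ draws produce it with probability tending to one.

The following property is immediate from the algorithm.

**(P)** Every significant $W\in F$ eventually straddles an estimate. The first such estimate is a best split of a significant window no wider than $W$.

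### 2.4 Main idea

We call the observations between a change-point and its estimate the *remnant*. The following informal calculation explains our main constant.

Take a change from $\mathcal N(\mu,e^a)$ to $\mathcal N(0,1)$, where $a\asymp\log T$ and $\mu^2e^{-a}$ is somewhat larger than $\zeta$. A remnant consisting of one observation from the right is then significant against the left segment.

The narrowest significant window is very unbalanced. Its width is about $2\zeta/a$, but only about $2\zeta/a^2$ of its observations lie on the left. Within it, the first observation on the right is assigned to the left once its square exceeds about
$$a+\frac{4\zeta\log\log T}{a^2}.$$
The minimum over $a$ is $3(\zeta\log\log T)^{1/3}$. Among $T/\delta_T$ change-points, the largest such square is about $2(1-\beta)\log T$. Equating the two gives
$$\zeta_T^*=\frac8{27}(1-\beta)^3\,\frac{\log^3T}{\log\log T}.$$

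### 2.5 Theoretical properties of NOT

Constants are positive and depend only on $\beta$ and $\kappa$, unless stated otherwise. "With high probability" means with probability tending to one as $T\to\infty$. The upper bounds apply to every sequence of signals satisfying their conditions.

**Theorem 1.** *Consider (S4) with random windows.*

*(a) Let $\beta>1/3$. There are $C_1,C_2,C_3$ such that, if $C_1\log T\le\zeta\le C_2E_T$, then with high probability NOT is correct and*
$$\max_j\,|\hat\tau_j-\tau_j|\min(J_j,1)\le C_3\log T. \tag{2.2}$$

*(b) Let $0<\beta<1/3$. There are signals with $E_T\ge c\,\delta_T$ for which, with high probability, NOT is incorrect at every $\zeta\ge0$.*

The failure in (b) comes from windows that straddle a change-point too close to their edge. Searching all windows removes this effect, but leaves the obstacle described in Section 2.4.

**Theorem 2.** *Consider (S4) with all windows. Let $\beta<1$ and fix $\epsilon\in(0,1)$.*

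*(a) There is $C_2$ such that, if $(1+\epsilon)\zeta_T^*\le\zeta\le C_2E_T$, then NOT is correct with high probability.*

*(b) There are signals with $E_T\ge\delta_T$ for which, with high probability, NOT is incorrect at every $\zeta\le(1-\epsilon)\zeta_T^*$.*

*(c) There are signals with $E_T\ge c\,\zeta_T^*$ for which, with high probability, NOT is incorrect at every $\zeta\ge0$.*

In Theorems 1(b) and 2(c), the solution path contains no correct segmentation. They therefore apply to the strengthened Schwarz criterion of BCF and to every other data-driven threshold. The two theorems also show that more searching can hurt. For $1/3<\beta<1$, passing from random windows to all windows raises the required strength from order $\log T$ to order $\log^3T/\log\log T$.

## 3 NOT with binary data

The examples behind Theorems 1 and 2 use changes that grow with $T$, in a model with an unbounded likelihood. Neither feature is needed for order $\log T$ to fail.

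**Theorem 3.** *Consider (Bin) with all windows. Let $0<\beta<1$, fix $\epsilon\in(0,1)$, and put $\omega_T=\log^2T/\log\log T$.*

*(a) There are $C_1,C_2$ such that, if $C_1\omega_T\le\zeta\le C_2E_T$, then NOT is correct with high probability.*

*(b) There are signals with all $\theta_j\in\{0,1/2\}$ for which, with high probability, NOT is incorrect at every $\zeta\le(1-\epsilon)\beta(1-\beta)\omega_T$.*

*(c) There are signals with $E_T\ge c\,\omega_T$ for which, with high probability, NOT is incorrect at every $\zeta\ge0$.*

## 4 Recovering the logarithmic threshold

Suppose that step 3 instead discards every window that *overlaps the selected window*. This device is known. Versions of it appear in Pilliat, Carpentier and Verzelen (2023) and in Narrowest Significance Pursuit (Fryzlewicz, 2024). We use it to show that the losses above are due to NOT's splitting rule, and are not inherent in the statistical problem.

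**Proposition 1.** *Let $\beta\in[0,1]$. In each case below there are $C_1,C_2,C_3$ such that, if $C_1\log T\le\zeta\le C_2E_T$, then with high probability the output is correct and satisfies (2.2).*

*(a) The modified algorithm is used, either in (S4) with random or all windows, or in (Bin) with all windows.*

*(b) The original algorithm is used in (S4) with random or all windows, and all $K(\theta_j,\theta_{j+1})$ and $K(\theta_{j+1},\theta_j)$ are at most a fixed $K_0$. Here the constants may depend on $K_0$.*

Our results are asymptotic and concern worst cases. We do not treat $\beta=1/3$ in Theorem 1, and we do not determine the best constants for the signal strength or for the binary threshold.

## A Proofs

### A.1 Some useful lemmas

Write $L=\log T$ and $\delta=\delta_T$, and take $T$ large. Constants $C,c$ may change from line to line. An interval is *homogeneous* if it lies in one segment.

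For a set $A$ of indices, we define a fitted parameter $\hat\theta_A$ and a cost $\Lambda(A)$.

- In (Bin), $\hat\theta_A=\bar Y_A$, and $\Lambda(A)$ is $|A|$ times the binary entropy of $\bar Y_A$.
- In (S4), let $v_A$ be the empirical variance plus $\nu=T^{-\kappa-8}$. Set $\hat\theta_A=(\bar Y_A,v_A)$ and $\Lambda(A)=\frac12|A|\log v_A$. The term $\nu$ is used only in the proofs, to handle single observations.

For disjoint sets, define
$$D_\theta(A)=|A|K(\hat\theta_A,\theta),\qquad R(A_1,\dots,A_k)=\Lambda\Big(\bigcup_iA_i\Big)-\sum_i\Lambda(A_i).$$
In (S4), with $h(x)=x-1-\log x$, we have $2K(\theta,\theta')=(\mu-\mu')^2/v'+h(v/v')$. Hence
$$D_\theta(A)+\Lambda(A)=\frac12\sum_{t\in A}\Big\{\frac{(Y_t-\mu)^2+\nu}{v}-1+\log v\Big\}. \tag{A.1}$$
In (Bin), the left side of (A.1) is the negative log-likelihood. It is additive in both scenarios, so
$$\sum_iD_\theta(A_i)=D_\theta\Big(\bigcup_iA_i\Big)+R(A_1,\dots,A_k). \tag{A.2}$$
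Thus $R(A_1,\dots,A_k)=\min_\theta\sum_iD_\theta(A_i)\ge0$, and $R$ increases when the partition is refined. We also use
$$R(A,Q)+R(A\cup Q,B)=R(Q,B)+R(A,Q\cup B) \tag{A.3}$$
and, in (S4) with $\alpha=|A|/|A\cup B|$,
$$v_{A\cup B}=\alpha(1-\alpha)(\bar Y_A-\bar Y_B)^2+\alpha v_A+(1-\alpha)v_B. \tag{A.4}$$

**Lemma 1.** *Let $\lambda=C_0L$, with $C_0$ large. For any series of length at most $T$, the following event $\mathcal A$ has probability at least $1-C/T$.*

1. *$D_{\theta_j}(A)\le\lambda$ for every $j$ and every interval $A$ in segment $j$.*
2. *In (S4), each observation is within $2\sqrt L$ standard deviations of its mean, and $|\log v_A|\le\lambda$ for every $A$.*
3. *$R(A,B)\le\lambda(|A|+|B|)$ for all adjacent intervals $A,B$.*
4. *The contrast at each admissible split $(A,B)$ differs from $R(A,B)$ by at most $1$.*

*Proof.* In (Bin), item 1 follows from the Chernoff bound $\mathbb P(D_{\theta_j}(A)>x)\le2e^{-x}$, and the other items are immediate.

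In (S4), item 2 follows from a union bound and the parameter restrictions, and it implies item 3. With probability at least $1-1/T$, all successive observations differ by at least $T^{-\kappa/2-2}$. Every interval with at least two points then has empirical variance at least $T^{-\kappa-5}/2$, which gives item 4.

For single points, item 1 follows from item 2. For $n=|A|\ge2$, we use $h'\le1$ and $nh((n-1)y/n)\le nh(y)+2$ to obtain
$$2D_{\theta_j}(A)\le Z^2+2(n-1)h(y)+3,\qquad Z\sim\mathcal N(0,1),\quad(n-1)y\sim\chi^2_{n-1}.$$
Each of $Z^2$ and $(n-1)h(y)$ exceeds $2x$ with probability at most $2e^{-x}$. So
$$\mathbb P(D_{\theta_j}(A)>x)\le Ce^{-cx}\qquad(|A|\ge2), \tag{A.5}$$
and a union bound finishes the proof. ∎

From now on we work on $\mathcal A$. In (S4), let $A$ be homogeneous with parameter $\theta=(\mu,v)$. Item 2 and the inequality $h(x)\ge|\log x|-1$ give
$$v_A\le5Lv,\qquad |A|\,|\log(v_A/v)|\le|A|+2D_\theta(A). \tag{A.6}$$

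**Lemma 2.** *(a) In both scenarios, $J\le K$ and $\sqrt J$ is a metric.*

*(b) In (S4), writing $K_{ij}=K(\phi_i,\phi_j)$ for any three Gaussian parameters,*
$$K_{13}\le C(K_{12}+K_{23}+K_{12}K_{23}),\qquad K_{21}\le K_{12}\,e^{1+2K_{12}}.$$

*Proof.* (a) Taking $\phi=\theta'$ gives $J\le K$. In (Bin), $J$ is twice the Jensen–Shannon divergence, whose square root is a metric (Endres and Schindelin, 2003). In (S4), (2.1) equals $\log\cosh d$, where $d$ is the hyperbolic distance in the half-plane with coordinates $(\mu/\sqrt2,\sqrt v)$. The function $g(d)=\sqrt{\log\cosh d}$ is increasing. It is also subadditive, because $g(d)/d$ is decreasing.

(b) Put $x=v_1/v_2$ and $y=v_2/v_3$. Since $h(x)\ge(\sqrt x-1)^2$, we have $|x-1|\le h(x)+2\sqrt{h(x)}$ and $y\le2+2h(y)$. The first bound now follows from
$$h(xy)=h(x)+h(y)+(x-1)(y-1),\qquad \frac{(\mu_1-\mu_3)^2}{v_3}\le\frac{2y(\mu_1-\mu_2)^2}{v_2}+\frac{2(\mu_2-\mu_3)^2}{v_3}.$$
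For the second, the elementary inequality $h(1/x)\le\max(1,1/x)h(x)$ gives $K_{21}\le\max(1,1/x)K_{12}$. Finally, $1/x\le e^{1+h(x)}$. ∎

**Lemma 3.** *(a) A homogeneous window has contrast at most $3\lambda$.*

*(b) If homogeneous intervals $A,B$ meet at $\tau_j$, then $\min(|A|,|B|)J_j\le3R(A,B)+6\lambda$.*

*(c) If $(A^*,B^*)$ is a best split of a window and $(A,B)$ is any split of it, admissible or not, then $R(A^*,B^*)\ge R(A,B)-4\lambda$.*

*Proof.* Part (a) follows from (A.2). For (b), note that $R(A,B)\ge\min(|A|,|B|)J(\hat\theta_A,\hat\theta_B)$, and apply Lemma 2(a) along $\theta_j,\hat\theta_A,\hat\theta_B,\theta_{j+1}$. For (c), enlarge an inadmissible part to its minimal admissible length. By (A.3) and item 3 of Lemma 1, this decreases $R$ by at most $3\lambda$. Then use item 4. ∎

**Notation for a remnant.** Take a significant window of width $w$ that straddles exactly one change-point $\tau_j$ and has best split $b\ne\tau_j$. Let $Q$ be the remnant, that is, the interval between $\tau_j$ and $b$. Let $A$ be the part of the window on the other side of $\tau_j$, and let $B$ be the rest. Write $\theta$ for the parameter on $A$ and $\theta'$ for the parameter on $Q\cup B$. Set
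$$l=|A|,\qquad\rho=|Q|,\qquad V=D_\theta(Q).$$
Thus $V$ measures how much the remnant stands out against the segment to which it has been attached. If $b=\tau_j$, put $\rho=V=0$.

**Lemma 4.** *(a) If $b\ne\tau_j$, then*
$$R(A,Q)\le6\lambda,\qquad R(A,Q\cup B)\ge\zeta-3\lambda,\qquad D_{\theta'}(A)\ge\zeta-4\lambda,\qquad \rho J_j\le2(V+\lambda).$$

*(b) In (S4), also $\min(V,\zeta-4\lambda)\le C\lambda\exp\{14\lambda/\max(l,\rho)\}$.*

*Proof.* (a) Since $R(Q,B)\le2\lambda$, the first two bounds follow from (A.3), Lemma 3(c) and significance. The third follows from the second and (A.2). The fourth is Lemma 2(a) along $\theta,\hat\theta_Q,\theta'$.

(b) Suppose $l\ge\rho$, and put $x=\lambda/l$ and $\bar\theta=\hat\theta_{A\cup Q}$. By (a), $K(\hat\theta_A,\bar\theta)\le6x$ and $K(\hat\theta_Q,\bar\theta)\le6\lambda/\rho$. Also $K(\hat\theta_A,\theta)\le x$. Lemma 2(b) gives first $K(\bar\theta,\theta)\le Cxe^{13x}$, and then
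$$V\le C(\lambda+\rho xe^{13x}+\lambda xe^{13x})\le C\lambda e^{14x}.$$
If $\rho>l$, exchange the roles of $A$ and $Q$ to bound $D_{\theta'}(A)$ instead. ∎

An *anchor* for $\tau_j$ is a window $(s,e]$ with $\tau_j-s$ and $e-\tau_j$ in $[\delta/6,\delta/3]$. Anchors and the induction in the next proof are adapted from BCF. The random family misses an anchor for some $j$ with probability at most $(T/\delta)\exp\{-M_T\delta^2/(36T^2)\}\le1/T$.

**Lemma 5.** *Let $27\lambda\le\zeta\le E_T/21$, and let $F$ contain an anchor for every change-point. Then the anchors are significant.*

*Suppose further that, for every $j$, every best split $b$ of every narrowest significant member of $F$ straddling $\tau_j$ satisfies one of the following.*

- *(H1) $V\le\zeta/3$.*
- *(H2) $\rho\le\delta/4$, and every member of $F$ that lies in $(\tau_{j-1}-\delta,\tau_{j+1}+\delta]$ and straddles $\tau_j$ also straddles $b$.*

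*Then NOT is correct, and each $\hat\tau_j$ is such a split.*

*Proof.* By Lemma 3(b), an anchor has contrast at least $E_T/18-3\lambda>\zeta$. The windows in the hypothesis therefore have width at most $2\delta/3$ and straddle only one change-point. By Lemma 4(a), (H1) also implies $\rho\le\delta/4$.

Assume inductively that the estimates so far are splits of the stated kind, for distinct change-points. Let $I$ be a remaining window that straddles only change-points already estimated. We claim that $I$ is not significant.

Since $I$ straddles no estimate, it consists of a homogeneous core, with parameter $\theta$ say, and at most one piece of a remnant at each end. Each such remnant satisfies (H1), because $I$ itself contradicts (H2).

Split $I$ anywhere. This divides the core into at most two pieces. It divides each remnant into at most three, counting the part outside $I$. By (A.2), the values of $D_\theta$ on the pieces of one remnant sum to at most $V+3\lambda$. So the contrast of $I$ is at most
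$$1+2\lambda+2(\zeta/3+3\lambda)\le\zeta,$$
which proves the claim.

If $\tau_k$ has not been estimated, then no window of width at most $2\delta/3$ straddling it has been discarded. In particular, its anchor remains. The next selected window therefore has width at most $2\delta/3$. By the claim, it straddles a new change-point, and it is a narrowest significant member of $F$ that does so. Once all change-points are estimated, the claim shows that NOT stops. ∎

The next lemma converts lower bounds on the threshold into lower bounds on the signal strength. Let $\phi_\eta$ denote $\mathcal N(\eta,1)$ in (S4), and the Bernoulli parameter $1/2+\eta$ in (Bin). Then $J(\phi_\eta,\phi_0)\asymp\eta^2$ for $0<\eta\le1/4$.

**Lemma 6.** *Let $\beta<1$. Suppose that the series begins with $\delta$ observations from $\phi_\eta$, followed by $\lceil T/2\rceil$ from $\phi_0$, where $0<\eta\le1/4$ and $\delta\eta^2\ge\lambda$. There is $C_4$ such that NOT is incorrect for every family $F$ and every $\zeta\ge C_4\delta\eta^2$.*

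*Proof.* Put $X=\delta\eta^2$. In (Bin) we use
$$2(p-p')^2\le K(p,p')\le(p-p')^2/\{p'(1-p')\}. \tag{A.7}$$
By this or Lemma 2(b), together with (A.2), every interval $A\subset(0,\tau_2]$ has $D_{\phi_0}(A)\le CX$.

It suffices to show that a window $(s,e]$ with best split $b\le2\delta$ has contrast at most $CX$. For $e\le\tau_2$, this follows from (A.2). Otherwise put $A=(s,b]$, $G=(b,\tau_2]$ and $B=(\tau_2,e]$. By (A.3) and Lemma 3(c),
$$R(G,B)\le R(A,G)+4\lambda\le CX.$$
Let $\phi=\hat\theta_{G\cup B}$. Since $|G|\ge T/4$, both $K(\hat\theta_G,\phi)$ and $K(\hat\theta_G,\phi_0)$ are at most $CX/T=o(1)$. Lemma 2(b) or (A.7) then gives $K(\hat\theta_A,\phi)\le C\{K(\hat\theta_A,\phi_0)+X/T\}$. Hence $R(A,G\cup B)\le D_\phi(A)\le CX$. ∎

In (S4), the quantities $D$ and $R$ are invariant under affine changes of the data, provided that $\nu$ is rescaled. We may therefore standardise two adjacent segments to $\mathcal N(\mu,\sigma^2)$ and $\mathcal N(0,1)$, in either order. We then write $a=\log\sigma^2$. The quantities $|a|$, $\log(1+|\mu|)$ and $|\log v_A|$ remain $O(L)$.

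**Lemma 7.** *Suppose $|\mu|/\{\sqrt L\max(\sigma,1)\}\to\infty$. Take a window of width $w$ in these two segments, with $l\ge1$ observations from $\mathcal N(\mu,\sigma^2)$. Assume*
$$l=o(w),\qquad\lambda=o(w),\qquad w=o(l\mu^2).$$
*Then the value $R_\tau$ of $R$ at the true split satisfies*
$$2R_\tau=w\log(l\mu^2/w)-la+o(w). \tag{A.8}$$
*If this window is narrowest among all significant windows straddling the change-point, then every $l'\ge3$ satisfying the conditions on $l$ obeys*
$$w\log(l'/l)\le(l'-l)a+o(w). \tag{A.9}$$

*Proof.* On the long side, $D\le\lambda=o(w)$, so the fitted mean is $o(1)$ and the fitted variance is $1+o(1)$. On the short side, the fitted mean is $\mu(1+o(1))$ and the fitted variance is $o(\mu^2)$. By (A.4), the pooled variance is $(1+o(1))l\mu^2/w$. By (A.6), twice the cost of the short side is $la+o(w)$. This proves (A.8).

For (A.9), Lemma 4(a) gives $R_\tau\ge\zeta-3\lambda$. The window with parameters $(l',w-1)$ is not significant, so its value of $R_\tau$ is at most $\zeta+1$. Subtract the two expansions. Replacing $w-1$ by $w$ changes (A.8) by $O(L)=o(w)$. ∎

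Each lower bound below produces either two estimates within $\delta/2$ of one change-point, or an estimate far from all change-points. In both cases the output is incorrect.

### A.2 Proof of Theorem 1

**Part (a).** Call $j$ *exceptional* if two different draws straddle $\tau_j$ and both have an endpoint within $\lambda$ of it, with one of width at most $\delta$ and the other contained in $(\tau_{j-1}-\delta,\tau_{j+1}+\delta]$. The probability that some $j$ is exceptional is at most
$$C\sum_jM_T^2\,\frac{\lambda\delta}{T^2}\cdot\frac{\lambda(\tau_{j+1}-\tau_{j-1})}{T^2}\le\frac{CL^4T}{\delta^3}\to0 .$$

Suppose that none is exceptional, and consider a split as in Lemma 5.

- If $\max(l,\rho)\ge\lambda$, Lemma 4(b) gives $V\le C\lambda\le\zeta/3$ when $C_1$ is large. So (H1) holds, and $\rho J_j\le C\lambda$.
- If $l,\rho<\lambda$, any window contradicting (H2) has an endpoint between $\tau_j$ and $b$. It would make $j$ exceptional, so (H2) holds.

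Lemma 5 gives correctness, and the two cases together give (2.2).

**Part (b).** Start the signal as in Lemma 6, with a constant $\eta$ such that $C_4\eta^2\le1$. Continue with segments of length $\delta$, alternately $\mathcal N(T,1)$ and $\mathcal N(0,1)$. Here and below, the last segment absorbs any leftover observations. Then $E_T\asymp\delta$, and Lemma 6 deals with all $\zeta\ge\delta$.

Put $u=\lceil2\delta/L\rceil$. For each change $\tau$ from mean $T$ to mean $0$, consider three classes of windows:

1. $(\tau-1,\tau+r]$ with $u\le r\le2u$;
2. $(\tau-r,\tau+1]$ with $\delta/4\le r\le\delta/2$;
3. all other windows of width at most $2u+1$ that straddle $\tau$.

These classes are disjoint, also across different $\tau$. Their probabilities under one draw satisfy
$$M_Tp_1\asymp1/\delta,\qquad M_Tp_2\asymp L/\delta,\qquad M_Tp_3=O(1/L).$$
Let $X_\tau$ indicate that the three classes receive one, one and zero draws respectively. The multinomial formula gives
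$$\mathbb EX_\tau=M_T(M_T-1)p_1p_2(1-p_1-p_2-p_3)^{M_T-2}\asymp L/\delta^2,$$
and likewise $\mathbb EX_\tau X_{\tau'}=(1+o(1))(\mathbb EX_\tau)^2$ for $\tau\neq\tau'$. The expectations sum to order $LT/\delta^3\to\infty$. By Chebyshev's inequality, some $X_\tau$ equals one with high probability.

Let $W_1,W_2$ be the two drawn windows at this $\tau$. Each has width at least $u$ and pooled variance at least $T^{3/2}$, while its homogeneous parts have variances at most $5L$. By Lemma 3(c), both contrasts are at least $(3/2-o(1))\delta$. So both windows are significant at every $\zeta\le\delta$.

By (P), the first estimate straddled by $W_1$ comes from a window of width at most $2u+1$. It cannot equal $\tau$: the only such window straddling $\tau$ is $W_1$, where $\tau$ is inadmissible. So it exceeds $\tau$. On the other hand, $W_2$ straddles an estimate that is at most $\tau$. Both lie within $\delta/2$ of $\tau$. ∎

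### A.3 Proof of Theorem 2(a)

We verify (H1). Narrowness will force the window to contain enough observations on its short side. The optimality of the split will then show that a conspicuous remnant requires more noise than is available.

**Step One.** Put $n_0=14\lambda/\log L$. We use the bound $\mathbb P(\chi^2_n\ge n+2\sqrt{nx}+2x)\le e^{-x}$ (Laurent and Massart, 2000), with $n=\lceil n_0\rceil$ and $x=\log(T/\delta)+\sqrt L$. With high probability, on each side of every change-point, the squares of the nearest $n$ standardised errors sum to at most
$$2(1-\beta)L+o(L). \tag{A.10}$$

Suppose that a split as in Lemma 5 has $V>\zeta/3$, where $\zeta\ge\zeta_T^*$. We show that $\zeta\le(1+o(1))\zeta_T^*$, with all error terms uniform in the window and the signal. This will prove the result.

If $\max(l,\rho)\ge n_0$, Lemma 4(b) gives $\min(V,\zeta-4\lambda)=O(L^2)=o(\zeta)$, a contradiction. Hence $l,\rho<n_0$.

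**Step Two.** Standardise so that $\theta=(\mu,\sigma^2)$ and $\theta'=(0,1)$. Apply (A.1) to $V>\zeta/3$ and to $D_{\theta'}(A)\ge\zeta-4\lambda$. The logarithmic terms contribute $O(n_0L)=o(\zeta)$, so
$$\rho(|\mu|+2\sqrt L)^2\ge c\zeta\sigma^2,\qquad l(|\mu|+2\sigma\sqrt L)^2\ge c\zeta .$$
We have $\zeta/n_0\ge cL^2$. Using the first inequality when $\sigma\ge1$ and the second when $\sigma<1$, we get $|\mu|\ge cL\max(\sigma,1)$. Consequently,
$$\rho\mu^2\ge c\zeta\sigma^2,\qquad l\mu^2\ge c\zeta. \tag{A.11}$$

**Step Three.** Items 3 and 4 of Lemma 1 give $w\ge(\zeta-1)/\lambda\ge cL^2/\log L$. Thus $l$ and $\lambda$ are $o(w)$.

The window with $m=\lfloor(w-1)/2\rfloor$ observations on each side of the change is not significant. Its pooled variance is at least $\mu^2/5$, and each half has variance at most $C\mu^2/L$. Therefore $m\log(cL)\le\zeta+1$, which gives $w=o(\zeta)=o(l\mu^2)$. So Lemma 7 applies.

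Taking $l'=3l$ in (A.9) gives $la\ge w/2$. Since $l<n_0$ and $a\le CL$, it follows that
$$a\asymp L,\qquad l\asymp L/\log L .$$
Now take $l'=\lceil(1+\xi)l\rceil$ in (A.9), with $\xi>0$ fixed and arbitrarily small. Together with (A.8) and $l/w\to0$, this yields
$$la\ge(1-o(1))w,\qquad 2\zeta\le w\log\mu^2. \tag{A.12}$$

**Step Four.** Since $l\to\infty$, the true split is admissible. The optimality of $b$ therefore gives
$$\Lambda(A\cup Q)-\Lambda(A)\le\Lambda(Q\cup B)-\Lambda(B)+2. \tag{A.13}$$
We have $\hat\theta_B=(o(1),1+o(1))$. By (A.2), (A.1) and (A.10),
$$2\Lambda(Q\cup B)-2\Lambda(B)\le2\Lambda(Q)+2D_{\hat\theta_B}(Q)\le2(1-\beta)L+o(L).$$

Put $x=v_{A\cup Q}/\sigma^2$. Since $\rho\le Cl$, (A.4) and (A.11) give
$$x\ge\frac{c\rho\mu^2}{l\sigma^2}\ge\frac{c\zeta}{l}\ge cL^2. \tag{A.14}$$
Also $v_A/\sigma^2\le2+2h(v_A/\sigma^2)\le2+4\lambda/l=O(\log L)$, so $l\log(v_A/\sigma^2)\le o(L)$. Twice the left side of (A.13) equals
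$$\rho a+(l+\rho)\log x-l\log(v_A/\sigma^2).$$
We conclude that
$$a+l\log x\le2(1-\beta)L+o(L). \tag{A.15}$$

**Step Five.** By (A.15), $\log x=O(\log L)$. By (A.14), it follows that $\log\mu^2=a+O(\log L)=(1+o(1))a$. Now (A.12) gives $l\ge(2-o(1))\zeta/a^2$, while (A.14) gives $\log x\ge(2-o(1))\log L$. Hence, by the arithmetic–geometric mean inequality,
$$2(1-\beta)L+o(L)\ge\frac a2+\frac a2+\frac{(4-o(1))\zeta\log L}{a^2}\ge(3-o(1))(\zeta\log L)^{1/3}.$$
This says that $\zeta\le(1+o(1))\zeta_T^*$. So (H1) holds when $\zeta\ge(1+\epsilon)\zeta_T^*$, and Lemma 5 applies. ∎

### A.4 Proof of Theorem 2(b) and (c)

**Step One.** Begin with $\lceil T/2\rceil$ observations from $\mathcal N(0,1)$. Continue with pairs of segments, each of length $\delta$, with laws
$$\mathcal N(\mu,\sigma^2)\ \text{ and then }\ \mathcal N(0,1),\qquad\sigma^2=e^a,\quad\mu^2=a^3e^a.$$
Here $a$ cycles through the integers in $[L^{1/7},2L]$. The change in the middle of such a pair has *type* $a$, and each type occurs $T^{1-\beta+o(1)}$ times. The restrictions of (S4) hold, and every $J_j\ge1$.

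We first dispose of $\zeta<\sqrt L$. Consider five standard normal observations. With probability at least $ce^{-\sqrt L}$, the first three have empirical variance at least $1$ and the last two differ by at most $e^{-\sqrt L}$. Their contrast then exceeds $\sqrt L$. With high probability, such a window occurs in the middle third of the long segment. By (P), the output is then incorrect.

For $\sqrt L\le\zeta\le(1-\epsilon)\zeta_T^*$, choose the least type $a$ with $a^3/(8\log a)\ge\zeta$. Uniformly in $\zeta$,
$$\zeta=(1+o(1))\frac{a^3}{8\log a},\qquad a\le\Big(\frac43+o(1)\Big)(1-\epsilon)^{1/3}(1-\beta)L. \tag{A.16}$$

**Step Two.** Fix $\xi\in(0,1/4)$ with $(1+2\xi/3)(1-\epsilon)^{1/3}<1$, and put $u=(3/2+\xi)a$.

For a change $\tau$ of type $a$, let $U=(\tau-L^4,\tau+L^4]$. Viewed as a series on its own, $U$ satisfies the assumptions of Lemma 1 with $T$ replaced by $\lceil e^{2a}\rceil$. In Steps Two to Five we use these local definitions, so that $\lambda=O(a)$.

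Call $\tau$ a *trap* if:

1. $u\le Y_{\tau+1}^2\le u+1$;
2. every interval $A$ in the left half of $U$ with $|A|\ge2$ has $D_{(\mu,\sigma^2)}(A)\le\sqrt a$;
3. the local event $\mathcal A$ holds on $U$.

The first condition has probability at least $ca^{-1/2}e^{-u/2}$. The second is independent of the first, and its probability tends to one by (A.5). The third fails with probability $O(e^{-2a})$. By (A.16), the probability of a trap is therefore at least
$$ca^{-1/2}e^{-u/2}\ge T^{-(1-\beta)+c'}$$
for some $c'=c'(\beta,\epsilon)>0$. The sets $U$ are disjoint. So, with high probability, each of the $O(L)$ types needed in (A.16) has a trap.

Fix $\zeta$ and a trap $\tau$ of the corresponding type. The rest of the argument is deterministic.

**Step Three.** Put
$$w_0=\frac{2\zeta}a\sim\frac{a^2}{4\log a},\qquad l_0=\frac{w_0}a\sim\frac a{4\log a}.$$
By (A.4), any interval $I$ that straddles $\tau$ and has width at most $2w_0$ satisfies
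$$\sigma^2\le v_I\le\mu^2. \tag{A.17}$$
Consider a window $(\tau-l,\tau+r]$ with $l,r\ge1$ and width $w\le2w_0$. Its contrast is $R_\tau+O(a)$, by (A.3) and Lemma 3(c). By (A.6) and (A.17), twice this contrast equals
$$ra+O(w\log a+a)=ra+o(w_0a).$$
Every narrowest significant window straddling $\tau$ therefore has $w\sim r\sim w_0$ and $l=o(w)$.

Apply (A.9) with $l'=\lceil l_0\rceil$. For $y=l/l'$, it gives $(1+o(1))(y-1)-\log y\le o(1)$. Thus
$$l\le(1+o(1))l_0. \tag{A.18}$$

**Step Four.** We show that every best split of such a window exceeds $\tau$. If $l\le2$, this follows from admissibility. Otherwise put $A=(\tau-l,\tau]$, $Q=\{\tau+1\}$ and $B=(\tau+1,\tau+r]$.

By (A.4), $v_{A\cup Q}\le2\mu^2/l$. With (A.18), this gives
$$2\Lambda(A\cup Q)\le(l+1)\{a+\log(2a^3/l)\}\le la+\tfrac32a+o(a).$$
The second trap condition and (A.6) give $2\Lambda(A)\ge la-o(a)$. Next, $\hat\theta_B=(o(1),1+o(1))$ and
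$$v_{Q\cup B}\ge(1-1/r)\{v_B+(Y_{\tau+1}-\bar Y_B)^2/r\}.$$
Since $u=o(r)$, it follows that $2\Lambda(Q\cup B)-2\Lambda(B)\ge u-o(a)$. Combining these bounds,
$$2R(A\cup Q,B)-2R(A,Q\cup B)\ge\xi a-o(a)\to\infty .$$
So the split at $\tau+1$ beats the split at $\tau$.

At an admissible split before $\tau$, the right part satisfies (A.17), and twice the total cost is at least $wa-o(a)$. At $\tau+1$, twice the total cost is $o(wa)$. Hence those splits lose too.

**Step Five.** Let $W$ be a narrowest significant window straddling $\tau$. By (P), the first estimate it straddles comes from a significant window no wider than $W$. That window lies in $U$. It is not homogeneous, because $\lambda=o(\zeta)$, so it is also a narrowest significant window straddling $\tau$. By Step Four, the estimate exceeds $\tau$.

Now consider $(\tau-a^3,\tau+1]$. Its left part has variance $(1+o(1))\sigma^2$. By (A.4), the last observation raises this to $(2+o(1))\sigma^2$. Hence $2R_\tau\ge(\log2-o(1))a^3$. Since $\zeta=o(a^3)$, Lemma 3(c) shows that this window is significant. It straddles a second estimate, which is at most $\tau$. Both estimates lie within $\delta/2$ of $\tau$, which proves (b).

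For (c), take $\epsilon=1/2$ and insert the first segment of Lemma 6, with $C_4\delta\eta^2=\zeta_T^*/2$. Then $E_T\asymp\zeta_T^*$. The argument above covers $\zeta\le\zeta_T^*/2$, and Lemma 6 covers all larger thresholds. ∎

### A.5 Proof of Theorem 3

**Part (a), Step One.** Replace each $\theta_j$ by $(1-2/T)\theta_j+1/T$ in the analysis. This increases each $D_{\theta_j}(A)$ by at most $3$, and changes $\sqrt{\delta J_j}$ by at most $2\sqrt3$. Lemmas 3–5 depend on the law of the data only through $\mathcal A$. After adjusting constants, we may thus assume that both symbols have probability at least $1/T$.

Regard parameters as probability vectors. Then $K(p,p')=\sum_id(p_i,p'_i)$, where $d(x,y)=x\log(x/y)-x+y$. Let $H^2(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2$. We use the elementary bounds
$$(\sqrt x-\sqrt y)^2\le d(x,y)\le C(\sqrt x-\sqrt y)^2\{1+\log_+(x/y)\}. \tag{A.19}$$
They imply $H^2\le K$ and $H^2\le2J$. Moreover, if $\phi\ge\alpha\theta$ coordinatewise with $0<\alpha\le1/2$, then
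$$K(p,\phi)\le C\log(1/\alpha)\{K(p,\theta)+H^2(\theta,\phi)\}. \tag{A.20}$$
For a coordinate with $p_i\le4\theta_i$, this follows from (A.19). For any other coordinate, $\theta_i\le p_i\le4d(p_i,\theta_i)$, and
$$d(p_i,\phi_i)\le d(p_i,\theta_i)+p_i\log(1/\alpha)+\theta_i+2(\sqrt{\phi_i}-\sqrt{\theta_i})^2.$$

Consider a split as in Lemma 5. By Lemma 3(b), the window with $\lceil4\zeta/J_j\rceil$ observations on each side of $\tau_j$ is significant. So $wJ_j\le C\zeta$.

Put $\phi=\alpha\theta+(1-\alpha)\theta'$. By convexity, $H^2(\theta',\phi)\le2\alpha J_j$ and $H^2(\theta,\phi)\le2J_j$. Lemma 4(a) and (A.20) give
$$\zeta-3\lambda\le D_\phi(A)+D_\phi(Q\cup B)\le C\log(1/\alpha)(\lambda+lJ_j)+C\lambda+C\alpha\zeta.$$
Choose $\alpha$ to be a small constant. Then $lJ_j\ge c\zeta$ whenever $\zeta/\lambda$ exceeds a large constant. Lemmas 3(b) and 4(a) give $\min(l,\rho)J_j\le24\lambda$. Consequently,
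$$\rho J_j\le24\lambda,\qquad\rho/l\le C\lambda/\zeta. \tag{A.21}$$

**Part (a), Step Two.** Now use $\zeta\ge C_1\omega_T$, so that $\rho/l\le L^{-3/4}$. Let $p=\hat\theta_Q$ and $\bar\theta=\hat\theta_{A\cup Q}$. The triangle inequality for $H$, together with (A.21) and $R(A,Q)\le6\lambda$, gives
$$\rho H^2(p,\theta)\le C\lambda,\qquad H^2(\bar\theta,\theta)\le C\lambda/l.$$
We bound each term of $V=\sum_i\rho\,d(p_i,\theta_i)$, writing $k=\rho p_i$.

If $p_i\le L\theta_i$, the term is at most $C\lambda\log L$ by (A.19). Otherwise it is at most $k\log(p_i/\theta_i)\le kL$. In this second case, either $k\le\sqrt L$, or
$$\bar\theta_i\le2\theta_i+\frac{C\lambda}l\le p_i\Big(\frac2L+\frac{C\lambda\rho}{lk}\Big)\le Cp_iL^{-1/4}.$$
The latter implies $6\lambda\ge\rho\,d(p_i,\bar\theta_i)\ge k(\frac14\log L-C)$. Either way, $k\le CL/\log L$.

Hence $V\le C\omega_T\le\zeta/3$ when $C_1$ is large, and Lemma 5 applies.

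**Part (b).** Begin with $\lceil T/2\rceil$ fair flips. Continue with segments of length $\delta$ whose parameters are alternately $0$ and $1/2$.

With high probability, the middle third of the long segment contains $\lceil L^{3/4}\rceil$ zeros followed by as many ones. By (P), this deals with all $\zeta<L^{3/4}$.

For the remaining thresholds, fix $\xi>0$ with $(1+\xi)^2(1-\epsilon)<1$, and set
$$k=\lceil(1+\xi)\zeta/(\beta L)\rceil,\qquad g=\lceil(1+\xi)k\log_2L\rceil.$$
Then $k+g=o(\zeta)$, and $2^{-k-g}\ge T^{-(1-\beta)+c'}$ for some $c'>0$.

Call a change $\tau$ from $0$ to $1/2$ a *$k$-trap* if:

1. it is followed by $k$ ones and then $g$ zeros;
2. for every $m\in[\sqrt L,L^2]$, the mean of the next $m$ flips is within $L^{-1/8}$ of $1/2$.

The second condition is independent of the first, and its probability tends to one by Hoeffding's inequality. So, with high probability, a $k$-trap exists for each of the $O(L)$ relevant values of $k$.

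At such a trap, put $n=\lceil3\zeta\rceil$. The window $W=(\tau-n,\tau+n]$ has contrast at least $(J(0,1/2)-o(1))n$. This exceeds $\zeta$, since $J(0,1/2)>0.43$. By (P), the first estimate straddled by $W$ comes from a significant window $I=(s,e]$ of width at most $2n$. We claim that this estimate exceeds $\tau+k$. We may assume $s<\tau+k$.

If $I$ contains $N$ ones, then $\zeta<\Lambda(I)\le N\{1+\log(2n/N)\}$, so $N\ge c\zeta$. Therefore $B=(\tau+k+g,e]$ has length at least $c\zeta$ and mean $1/2+o(1)$. The split at $\tau+k+g$ has total cost at most
$$k\{1+\log(2n/k)\}+\Lambda(B)\le k(\log L+C)+\Lambda(B).$$
Let $G$ be the run of $g$ zeros. Costs are nonnegative and superadditive, so any split at or before $\tau+k$ has total cost at least
$$\Lambda(G\cup B)\ge\Lambda(B)-g\log(1-\bar Y_{G\cup B})\ge\Lambda(B)+(1+\xi-o(1))k\log L .$$
This proves the claim.

Finally, the window $(\tau-\lceil\delta/4\rceil,\tau+k]$ has contrast at least $k\log\{\delta/(4k)\}=(\beta+o(1))kL>\zeta$. It straddles a second estimate, which is smaller than $\tau+k$. Both estimates lie within $\delta/2$ of $\tau$.

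**Part (c).** Take $\epsilon=1/2$ and insert the first segment of Lemma 6, with $C_4\delta\eta^2=\beta(1-\beta)\omega_T/2$. Conclude as for Theorem 2(c). ∎

### A.6 Proof of Proposition 1

(a) A window of width at most $2\delta/3$ that straddles $\tau_j$ cannot overlap an anchor of another change-point. So, while some change-point is unestimated, its anchor remains and the selected window has width at most $2\delta/3$. By Lemma 3(a), that window straddles exactly one change-point. All windows straddling this change-point are then discarded. After $q$ steps only homogeneous windows remain, and the algorithm stops.

In (S4), Lemma 4 gives $\rho<\lambda$ or $\rho J_j\le C\lambda$. In (Bin), the window with $\lceil4\zeta/J_j\rceil\le\delta/3$ observations on each side of $\tau_j$ remains until $\tau_j$ is estimated, so (A.21) applies. This proves (2.2). It also gives $\rho\le\delta/4$ when $C_1$ is large.

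(b) Consider a split as in Lemma 5. If $\rho\ge\lambda$, Lemma 4(b) gives $V\le C\lambda$ when $C_1$ is large. If $\rho<\lambda$, Lemma 2(b) along $\hat\theta_Q,\theta',\theta$ gives
$$V\le C\{(1+K_0)\lambda+K_0\rho\}\le C(1+K_0)\lambda.$$
Lemmas 5 and 4(a) finish the proof. ∎
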